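# The Price of a Common Policy: Optimal Sample Complexity of Federated Reinforcement Learning across Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated reinforcement learning (FRL) in which $N$ agents seek one policy that maximizes their average return. Each agent has its own environment with $S$ states and $A$ actions, and no similarity between environments is assumed. Known methods whose per-agent cost falls with $N$ reach only a stationary point, or stop at an error that grows with the heterogeneity.

We show that a *globally* $\epsilon$-optimal policy in any finite class $\Pi$ can be learned from $\tilde O(SA\log|\Pi|/(N\epsilon^2))$ trajectories per agent. We then determine the minimax sample complexity, up to logarithms, for $N\ge2$ and sufficiently long horizons. The total number of trajectories is $S^2A/\epsilon^2$ for deterministic stationary policies, $S^2A\min\{N,A\}/\epsilon^2$ for stationary policies, and $NS^2A/\epsilon^2$ for history-dependent policies. The last bound also closes the gap in $S$ between the known regret bounds for latent MDPs with context in hindsight. The results are statistical: the algorithms do not run in polynomial time.

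## 1 Introduction

FRL is meant to let many agents share the cost of learning. When the agents face different environments, a natural goal is a common policy with the highest average return. Wang et al. (2024) asked how many samples this takes when the differences are arbitrarily large. They proved a linear speedup in $N$ for reaching a stationary point of the average return.

A stationary point can be far from optimal, because averaging over environments destroys gradient domination (Zeng et al., 2021). The global guarantees of Labbi et al. (2026) hold only above an error floor set by the heterogeneity. Learning every environment separately removes the floor, but then no agent saves any samples. This leaves the following question.

> *How many trajectories does a globally optimal common policy require under arbitrary heterogeneity, and when does adding agents reduce the load on each?*

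Our contributions are as follows. Returns are normalized to $[0,1]$ throughout.

- **Global optimality with linear speedup.** Our algorithm FedRE finds an $\epsilon$-optimal policy in any finite class $\Pi$ from $\tilde O(SA\log|\Pi|/\epsilon^2)$ trajectories in total. This total does not depend on $N$ or on the horizon. No simulator, coverage condition or heterogeneity bound is needed, and the number of communication rounds does not depend on $\epsilon$.

- **Matching lower bounds.** Two environments already force $\Omega(S^2A/\epsilon^2)$ trajectories, a factor $S$ above the leading term for one environment. The lower bounds allow unlimited communication and computation.

- **A characterization of when collaboration helps.** For deterministic stationary policies, the per-agent cost falls like $1/N$ from $N=2$ onward. For randomized stationary policies it stays flat until $N$ is of order $A$, and then falls like $1/N$. For history-dependent policies it stays flat.

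- **The minimax regret of latent MDPs.** We prove that the worst-case upper bound of Zhou et al. (2023) has the right dependence on $S$, which they left open.

**Table 1.** Average number of trajectories per agent. The first two rows show only the dependence on $\epsilon$ and $N$. Section 6 gives the conditions for the last three.

| Source | Guarantee | Trajectories per agent |
|---|---|---|
| Wang et al. (2024) | $\lVert\nabla J\rVert^2\le\epsilon$ | $O(\epsilon^{-3/2}/N)$ |
| Labbi et al. (2026), unregularized | global, above a heterogeneity floor | $O(\epsilon^{-3}/N)$ |
| Zhou et al. (2023) | global, any class | $\tilde O(S^2A/\epsilon^2)$ |
| Zhou et al. (2023) | global, history-dependent | $\Omega(SA/\epsilon^2)$ |
| **This paper** | global, deterministic stationary | $\tilde\Theta(S^2A/(N\epsilon^2))$ |
| **This paper** | global, stationary | $\tilde\Theta(S^2A\min\{1,A/N\}/\epsilon^2)$ |
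| **This paper** | global, history-dependent | $\tilde\Theta(S^2A/\epsilon^2)$ |

## 2 Related Work

**Federated RL.** Jin et al. (2022) studied the average-return objective with heterogeneous dynamics and obtained guarantees with a heterogeneity-dependent error. Wang et al. (2024) removed that error for stationarity. Labbi et al. (2026) proved global rates above a floor, and showed that the best common policy may have to randomize. Woo et al. (2026) obtained a speedup with no floor for personalized policies, assuming that all agents share one transition kernel.

**Latent MDPs.** A latent MDP draws one of $N$ environments in each episode. When its index is revealed afterwards, the learner's data are of the same kind as ours. For this setting, Zhou et al. (2023) improved on Kwon et al. (2021) with a worst-case regret bound of $\tilde O(\sqrt{NS^2AT}+NS^2A)$ over $T$ episodes. Their lower bound is $\Omega(\sqrt{NSAT})$. Computing the best common policy is NP-hard even when the environments are known (Steimle et al., 2021).

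**Techniques.** Replaying stored transitions to evaluate other policies is due to Mandel et al. (2016) and Wang et al. (2020), following the trajectory trees of Kearns et al. (1999). We combine it with randomized truncation (Rhee and Glynn, 2015), implicit exploration (Neu, 2015) and median elimination (Even-Dar et al., 2006).

Our lower bounds use the tree of Domingues et al. (2021), the locally uniform parity systems of Bogdanov et al. (2002), and moment matching for the absolute value (Lepski et al., 1999). The device of announcing an environment through its first states comes from Zhou et al. (2023).

## 3 Preliminaries

A Markov decision process (MDP) has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A\ge2$ actions, a kernel $\mathcal P$, a reward function $\mathcal R:\mathcal S\times\mathcal A\to[0,1]$ and an initial distribution $\rho$. Fix a horizon $H$ and a discount $\gamma\in(0,1]$, and put $H_\gamma=\sum_{h=0}^{H-1}\gamma^h$. The *return* of a trajectory $(s_0,a_0,\dots,a_{H-1},s_H)$ is
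$$\frac1{H_\gamma}\sum_{h=0}^{H-1}\gamma^h\mathcal R(s_h,a_h)\in[0,1].$$

A policy maps the history of the current trajectory to a distribution over actions. It is *stationary* if it uses only the current state. We write $\Pi_{\rm det}\subset\Pi_{\rm sta}\subset\Pi_{\rm all}$ for the deterministic stationary policies, the stationary policies and all policies.

## 4 Problem Formulation

Agent $i\in[N]$ has an unknown MDP $(\mathcal P^{(i)},\mathcal R^{(i)},\rho^{(i)})$. The agents share $\mathcal S,\mathcal A,H$ and $\gamma$. Let $J_i(\pi)$ be the expected return of $\pi$ for agent $i$, and let
$$J(\pi)=\frac1N\sum_{i=1}^NJ_i(\pi).$$
A common policy is not told the index $i$. An agent collects data only by running whole trajectories in its own MDP, under policies of its choice. Agents communicate through a server.

**Objective.** A policy $\hat\pi\in\Pi$ is *$\epsilon$-optimal* if $J(\hat\pi)\ge\sup_{\pi\in\Pi}J(\pi)-\epsilon$. Consider protocols that, on every instance, return such a policy with probability at least $2/3$. We write $\mathrm{SC}(\Pi,\epsilon)$ for the infimum, over these protocols, of the worst-case expected number of trajectories summed over all agents.

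**Difference in the problem setup.** The objective and the sampling model are those of Wang et al. (2024). We ask for a global optimum, and our bounds depend on the sizes of the state and action spaces.

## 5 Algorithms

We give two algorithms. FedRE is the better one when $\log|\Pi|$ is below $NS$, and FedME otherwise.

### 5.1 FedRE

Federated Replay Elimination keeps a set $\Pi_r$ of active policies and halves it in each round. It scores all active policies at once by *probes*. A probe with cap $m$ has three steps.

1. Draw a uniform agent $i$. Independently, draw a budget $M\in[m]$ with $\mathbb P(M\ge t)=1/t$ for $t\in[m]$.
2. The agent runs $M$ trajectories, each under an independent uniform member of $\Pi_r$. For every state-action pair $x$ it lists the observed next states in order.
3. The agent *replays* each $\pi\in\Pi_r$. A replay starts at the initial state of the first trajectory and draws actions from $\pi$. On its $j$-th use of $x$, it moves to the $j$-th entry of the list of $x$.

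If a list runs out, the score is $Y(\pi)=0$. Otherwise, let $\ell$ be one minus the return of the replay, and let $T$ be the index of the last trajectory whose data it used. The score is
$$Y(\pi)=\frac{\ell\,T}{1+T/m}.\tag{1}$$

> **Algorithm 1: FedRE**
>
> **Input:** a finite class $\Pi_0=\Pi$ with $|\Pi|\ge2$, and $\epsilon,\delta\in(0,1)$.
>
> Let $R=\lceil\log_2|\Pi|\rceil$. Let $m$ be the least positive integer with $m\ge128SA(1+\ln m)^2/\epsilon$, and let $B=\lceil16(m/\epsilon)\ln(32R/\delta)\rceil$.
>
> **For** $r=0,\dots,R-1$:
> - *Agent side.* Run $B$ independent probes in total and upload the summed scores.
> - *Server side.* Let $\hat L_r(\pi)$ be the mean score. Let $\Pi_{r+1}$ consist of the $\lceil|\Pi_r|/2\rceil$ policies with the smallest $\hat L_r$. Add $\lceil\log_2(4/\delta)\rceil$ independent uniform members of $\Pi_{r+1}$ to a list $\mathcal C$.
>
> Run each member of $\mathcal C$ for $\lceil8\epsilon^{-2}\ln(8|\mathcal C|/\delta)\rceil$ trajectories, each on an independent uniform agent. **Return** the member with the best mean return.

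**Challenges.** For large $N$, an agent sees too little data to learn its own MDP. Transitions of different agents cannot be pooled, since the average of the values is not the value of the average kernel. A replay therefore stays within one agent.

The replay completes with probability $1/T$ given $T\le m$, which the factor $T$ in (1) offsets. For *most* active policies the score has small bias and a second moment of $\tilde O(SA)$. The denominator in (1) ensures that the loss of *any* fixed policy, however poorly covered, is rarely overestimated. These two properties suffice for halving.

### 5.2 FedME

In Federated Model Estimation, each agent builds a model that is accurate for all policies. Treat $\rho$ as the next-state law of an extra pair, used once at the start of each trajectory.

Before its $t$-th trajectory, an agent has counts $n_t(x)$ and an empirical MDP, which is arbitrary on unvisited pairs. For a budget $m$, put
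$$\beta=(S+1)\ln(mH+1)+\ln\frac{2N(SA+1)}\delta,\qquad b_t(x)=\min\Big\{1,\frac{4\beta}{n_t(x)}\Big\},$$
with $b_t(x)=1$ if $n_t(x)=0$. Imagine stopping a trajectory with probability $b_t(x)$ at each use of $x$, before the next state is drawn. Let $\hat W_t(\pi)$ be the probability that $\pi$ is stopped in the empirical MDP.

> **Algorithm 2: FedME**
>
> - *Agent side.* For $t=1,\dots,m$, find $\pi_t\in\arg\max_{\Pi_{\rm all}}\hat W_t$ by backward induction and run it. Upload the empirical MDP from the time $t$ that minimizes $\hat W_t(\pi_t)$.
> - *Server side.* Return a policy in $\Pi$ whose average return in the uploaded MDPs is within $\epsilon/3$ of the supremum over $\Pi$.

**Discussion.** The $1/n$ bonus follows the reward-free algorithm of Ménard et al. (2021). Neither algorithm uploads trajectories, but we claim no formal privacy guarantee. The computation and the messages of FedRE scale with $|\Pi|$.

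## 6 Sample Complexity Analysis

Below, $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors, and $c,C>0$ are absolute constants that we have not optimized.

**Theorem 6.1 (FedRE).** *For any $N$ environments, FedRE returns an $\epsilon$-optimal policy in $\Pi$ with probability at least $1-\delta$. It uses $R+1$ rounds, and the expected number of trajectories of each agent is*
$$O\left(\frac{SA\log|\Pi|}{N\epsilon^2}\,\ln^3\frac{SA}\epsilon\,\ln^2\frac{2R}\delta\right).$$

**Comparison with prior work in FRL.** Consider the parametric policies of Wang et al. (2024), which satisfy $\lVert\nabla_\theta\log\pi_\theta\rVert\le G$. Let $\theta$ range over a ball of radius $\varrho$ in $\mathbb R^d$. The policy gradient formula gives $\lVert\nabla J\rVert\le GH$, so a net of $(1+4\varrho GH/\epsilon)^d$ points loses at most $\epsilon/2$.

Theorem 6.1 therefore finds a globally $\epsilon$-optimal parameter from $\tilde O(SAd/(N\epsilon^2))$ trajectories per agent, in $\tilde O(d)$ rounds. Their momentum methods give only stationarity, though they are computationally cheap and do not depend on $S$.

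**Theorem 6.2 (FedME).** *For any $N$ environments and any $\Pi\subseteq\Pi_{\rm all}$, FedME with a suitable $m=\tilde O(S^2A/\epsilon^2)$ returns an $\epsilon$-optimal policy with probability at least $1-\delta$, using one round.*

This rate also follows from Zhou et al. (2023) when rewards and initial distributions are known. We give a short direct proof for the one-round protocol.

**Theorem 6.3 (Lower bounds).** *Let $N\ge2$, $S\ge C$, $H_\gamma\ge C\ln S$ and $\epsilon\le c$. Put $\bar w=\min\{N,A,H_\gamma\}$.*

- *(a) $\mathrm{SC}(\Pi_{\rm det},\epsilon)\ge cS^2A/\epsilon^2$.*
- *(b) $\mathrm{SC}(\Pi_{\rm sta},\epsilon)\ge cS^2A\bar w/\epsilon^2$.*
- *(c) For every $d\ge C\ln(SA)$, some $\Pi\subset\Pi_{\rm sta}$ with $\log_2|\Pi|\le d$ has $\mathrm{SC}(\Pi,\epsilon)\ge cSA\min\{d,S\bar w\}/\epsilon^2$.*
- *(d) If also $\ln N\le c\min\{S,H_\gamma\}$ and $\epsilon\le c/\ln^{3/2}S$, then $\mathrm{SC}(\Pi_{\rm all},\epsilon)\ge cNS^2A/(\epsilon^2\ln^2S)$.*

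**Comparison with prior work in RL.** For one undiscounted MDP, $\tilde O(SA/\epsilon^2+S^2A/\epsilon)$ trajectories suffice (Zhang et al., 2021). There, the best continuation from a state does not depend on how the state was reached, so each action is judged by a single mean.

With several environments, the best continuation depends on which environments arrive at which states. In our hard instances, each of about $SA$ actions leads to its own constraint satisfaction problem. A good action looks like a bad one until a constant fraction of its constraints has been learned.

**Corollary 6.4.** *Under the conditions of Theorem 6.3,*
$$\mathrm{SC}(\Pi,\epsilon)=\tilde\Theta\Big(\frac{S^2A}{\epsilon^2}\Big)\times\begin{cases}1,&\Pi=\Pi_{\rm det},\\ \min\{N,A\},&\Pi=\Pi_{\rm sta}\text{ and }H_\gamma\ge\min\{N,A\},\\ N,&\Pi=\Pi_{\rm all}\text{, under the conditions of (d).}\end{cases}$$

*Proof.* Theorem 6.3 gives the lower bounds. Theorem 6.2 gives the upper bound $\tilde O(NS^2A/\epsilon^2)$ for every class. Theorem 6.1 handles $\Pi_{\rm det}$, which has $A^S$ members.

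For $\Pi_{\rm sta}$, cut $[0,1]^{SA}$ into cubes of side $\epsilon/(AH)$ and keep one policy from each cube that contains any. Two policies in one cube differ by at most $\epsilon/(2H)$ in total variation at each state, so their values differ by at most $\epsilon/2$. Apply Theorem 6.1 to this net, whose log-size is $\tilde O(SA)$. ∎

**Corollary 6.5.** *Let $N,S,A,H_\gamma$ be as in Theorem 6.3(d). Suppose each episode is played in a uniformly random environment whose index is revealed afterwards. For $T\ge CNS^2A\ln S$ episodes, every learner has worst-case expected regret $\Omega(\sqrt{NS^2AT}/\ln S)$ against $\Pi_{\rm all}$.*

*Proof.* A federated protocol can simulate the learner. If the expected regret is at most $\epsilon T/3$ on every instance, then the policy of a uniformly random episode is $\epsilon$-optimal with probability at least $2/3$. Choose $\epsilon$ so that the bound in (d) equals $2T$, which gives a contradiction. ∎

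## 7 Conclusion

Under arbitrary heterogeneity, a globally optimal common policy can be learned from $\tilde O(SA\min\{\log|\Pi|,NS\}/\epsilon^2)$ trajectories in total. This is tight up to logarithms for the three classes in Corollary 6.4. We have not determined the rate for $\Pi_{\rm sta}$ when the effective horizon is much smaller than both $N$ and $A$. It is also open whether one round can achieve the rate of FedRE.

## Appendix A: Notation

Write $L(\pi)=1-J(\pi)$. We generate an agent's data by drawing in advance, for each pair $x$, an infinite i.i.d. list from $\mathcal P^{(i)}(\cdot\mid x)$. The $j$-th use of $x$ reads the $j$-th entry. Any process that reads the lists in this way has the law of real interaction with the MDP. Each probe has its own fresh lists.

## Appendix B: Useful Lemmas and Inequalities

We use Hoeffding's inequality and the following standard facts.

- **(B1)** $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\Vert Q)/2}$. Also, $(\sqrt{P(E)}-\sqrt{Q(E)})^2\le\mathrm{KL}(P\Vert Q)$ for every event $E$.
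- **(B2)** Let $\bar Y$ be the mean of $B$ i.i.d. nonnegative variables with second moment at most $v$. Then $\mathbb P(\bar Y\le\mathbb E\bar Y-\xi)\le e^{-B\xi^2/(2v)}$.
- **(B3)** The empirical law $\hat P$ of $n$ samples from a law $P$ on $S$ points satisfies $\mathbb P(\mathrm{KL}(\hat P\Vert P)>\beta/n)\le(n+1)^Se^{-\beta}$ (Cover and Thomas, 2006, Theorem 11.2.1).
- **(B4)** For adapted $Z_1,\dots,Z_m\in[0,1]$, with probability at least $1-\delta$ we have $\sum_t\mathbb E[Z_t\mid\text{past}]\le2\sum_tZ_t+2\ln(1/\delta)$. This follows from $e^{-z}\le1-z/2$ on $[0,1]$.
- **(B5)** A binomial variable $X$ satisfies $\mathbb P(X\ge t)\le2^{-t}$ for $t\ge6\mathbb EX$.

## Appendix C: Federated Replay Elimination

Fix $\Pi_r$ and consider one probe. For the analysis, let the agent run infinitely many trajectories, and let the replay read the infinite lists. The replay is then a true trajectory of $\pi$ for a uniform agent, so $\mathbb E\ell=L(\pi)$.

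Let $T$ be the least $t\ge1$ such that the first $t$ trajectories together use every pair at least as often as the replay does. Set $T=\infty$ if there is no such $t$. The budget $M$ is independent of $(\ell,T)$. The score equals (1) if $T\le M$ and is zero otherwise. Put $v(\pi)=\mathbb E\min\{T,m\}$.

**Lemma C.1.** *The average of $v(\pi)$ over $\Pi_r$ is at most $V:=2SA(1+\ln m)^2$.*

*Proof.* Fix the agent and draw $\pi$ uniformly from $\Pi_r$. The real trajectories are i.i.d., and the replay has the same marginal law as each of them. Let $U_x$ be the number of uses of $x$ under this law.

Fix $t\ge1$ and put $\theta=(\ln t)/t$. Let $k_x$ be the least integer $k\ge0$ with $\mathbb P(U_x>k)\le\theta$. By minimality, $\mathbb P(U_x\ge k_x)\ge\theta$.

If $T>t$, then for some $x$ either the replay uses $x$ more than $k_x$ times, or each of the first $t$ trajectories uses it fewer than $k_x$ times. A union bound, which needs no independence between the replay and the data, gives
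$$\mathbb P(T>t)\le SA\big(\theta+(1-\theta)^t\big)\le SA\,\frac{1+\ln t}t.$$
Hence $\mathbb E\min\{T,m\}=1+\sum_{t=1}^{m-1}\mathbb P(T>t)\le V$. ∎

**Lemma C.2.** *For every $\pi\in\Pi_r$ and $\xi>0$,*
$$\mathbb P\big(\hat L_r(\pi)\ge L(\pi)+\xi\big)\le e^{-B\xi/m},\qquad\mathbb P\Big(\hat L_r(\pi)\le L(\pi)-\frac{v(\pi)}m-\xi\Big)\le e^{-B\xi^2/(2v(\pi))}.$$

*Proof.* For $u\ge0$ and $\ell\in[0,1]$ we have $\frac{\ell u}{1+u}\le\frac{\ell u}{1+\ell u}\le\ln(1+\ell u)$. Taking $u=T/m$ gives
$$\mathbb Ee^{Y/m}\le1+\frac{\mathbb E[\ell T\mathbf 1\{T\le M\}]}m=1+\frac{\mathbb E[\ell\mathbf 1\{T\le m\}]}m\le e^{L(\pi)/m}.$$
Markov's inequality, applied to the product over the $B$ probes, gives the first bound.

Averaging over $M$ also gives
$$\mathbb EY=\mathbb E\frac{\ell\mathbf 1\{T\le m\}}{1+T/m}\ge L(\pi)-\frac{v(\pi)}m,\qquad\mathbb EY^2\le\mathbb E[T\mathbf 1\{T\le m\}]\le v(\pi).$$
The second bound follows from (B2). ∎

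### C.1 Proof of Theorem 6.1

Let $\xi=\epsilon/8$ and let $\pi^*$ be optimal in $\Pi$. The parameters satisfy $8V\le m\xi$ and $B\xi/(2m)\ge\ln(32R/\delta)$.

Condition on $\Pi_r$, and call $\pi$ *underestimated* if $\hat L_r(\pi)<L(\pi)-2\xi$. By Lemma C.1, at most $1/8$ of the active policies have $v(\pi)>8V$. By Lemma C.2, each of the others is underestimated with probability at most $\delta/(32R)$. By Markov's inequality, with probability at least $1-\delta/(4R)$, at most $1/4$ of $\Pi_r$ is underestimated.

If $\pi^*$ is active, Lemma C.2 also gives $\hat L_r(\pi^*)\le L(\pi^*)+\xi$ with probability at least $1-\delta/(32R)$. So both statements hold in every round with probability at least $1-\delta/2$. Assume that they do.

We claim that, for some $r$, at least half of $\Pi_{r+1}$ is $3\xi$-optimal. If $\pi^*$ is never dropped, then $\Pi_R=\{\pi^*\}$ and the claim holds. Otherwise, let it be dropped in round $r$. Every member of $\Pi_{r+1}$ then has $\hat L_r\le L(\pi^*)+\xi$. At most $|\Pi_r|/4\le|\Pi_{r+1}|/2$ of them are underestimated, and the rest are $3\xi$-optimal.

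Hence $\mathcal C$ contains a $3\xi$-optimal policy, except with probability $\delta/4$. By Hoeffding's inequality, all the final estimates are accurate to $2\xi$, except with probability $\delta/4$. The output is then $7\xi$-optimal.

Finally, $\mathbb EM\le1+\ln m$ and $m=O(SA\epsilon^{-1}\ln^2(SA/\epsilon))$. The expected total is at most
$$RB(1+\ln m)+|\mathcal C|\big\lceil8\epsilon^{-2}\ln(8|\mathcal C|/\delta)\big\rceil,$$
and each agent bears a $1/N$ share of it in expectation. ∎

## Appendix D: Federated Model Estimation

Fix an agent $i$. By (B3) and a union bound over pairs and over counts up to $mH$, with probability at least $1-\delta/(2N)$,
$$\mathrm{KL}\big(\hat{\mathcal P}_t(\cdot\mid x)\,\Vert\,\mathcal P^{(i)}(\cdot\mid x)\big)\le\beta/n_t(x)\quad\text{whenever }n_t(x)\ge1.\tag{2}$$
Let $\hat J_t(\pi)$ be the value of $\pi$ in the empirical MDP. Let $W_t(\pi)$ be its stopping probability in the true MDP.

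**Lemma D.1.** *Under (2), every $\pi$ and $t$ satisfy $\hat W_t(\pi)\le4W_t(\pi)$ and $|\hat J_t(\pi)-J_i(\pi)|\le3\sqrt{\hat W_t(\pi)}$.*

*Proof.* Drop $t$ and $\pi$ from the notation. Let $\hat Q$ and $Q$ be the laws of the stopped trajectory in the empirical and true MDPs. A transition from $x$ occurs only if $b(x)<1$. In that case the two rewards at $x$ agree, and the divergence in (2) is at most $b(x)/4$. The chain rule gives
$$\mathrm{KL}(\hat Q\Vert Q)\le\frac14\,\mathbb E_{\hat Q}\sum_{\text{uses of pairs }x}b(x)=\frac{\hat W}4.$$
By (B1), $|\sqrt{\hat W}-\sqrt W|\le\sqrt{\hat W}/2$. Thus $\hat W/4\le W\le9\hat W/4$.

Let $f$ be the return on unstopped trajectories and zero on stopped ones. Then $J_i-\mathbb E_Qf\in[0,W]$ and $\hat J-\mathbb E_{\hat Q}f\in[0,\hat W]$. By (B1), $|\mathbb E_Qf-\mathbb E_{\hat Q}f|\le\sqrt{\hat W/8}$. Therefore $|\hat J-J_i|\le\frac94\hat W+\sqrt{\hat W/8}\le3\sqrt{\hat W}$. ∎

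### D.1 Proof of Theorem 6.2

Let $u_t(x)$ count the uses of $x$ in trajectory $t$, and put $Z_t=\min\{1,\sum_xb_t(x)u_t(x)\}$. Then $W_t(\pi_t)\le\mathbb E[Z_t\mid\text{past}]$. If $n_t(x)\ge1$, then
$$\min\{1,b_t(x)u_t(x)\}\le4\beta\min\Big\{1,\frac{u_t(x)}{n_t(x)}\Big\}\le8\beta\ln\frac{n_{t+1}(x)}{n_t(x)}.$$
The first trajectory that uses $x$ contributes at most $1$. Telescoping gives $\sum_tZ_t\le(SA+1)(1+8\beta\ln(mH))$.

By (B4) and Lemma D.1, with probability at least $1-\delta/N$,
$$\min_t\max_\pi\hat W_t(\pi)\le\frac4m\sum_tW_t(\pi_t)=O\Big(\frac{SA\beta\ln(2mH)}m\Big).$$
For a suitable $m=\tilde O(S^2A/\epsilon^2)$ this is at most $(\epsilon/9)^2$. The uploaded model then values every policy to within $\epsilon/3$. A union bound over the agents completes the proof. ∎

## Appendix E: Lower Bounds

### E.1 A search problem

Let $\sigma$ be a hidden sign vector and let $0<\eta\le1/2$. A *reading* of coordinate $j$ is an independent sign with mean $\eta\sigma_j$.

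Two priors $\nu_0,\nu_1$ on $\sigma$ are *$q$-indistinguishable* if, for every procedure taking at most $q$ readings, its output laws under the two priors are within $1/10$ in total variation. The procedure chooses coordinates adaptively, except in Lemma E.4, where each reading is of an independent uniform coordinate. The next lemma applies to both kinds of reading.

**Lemma E.1.** *Take $I$ groups of $K\ge100$ options. In each group, independently, one uniform option is planted. Planted options have hidden vectors drawn from $\nu_1$ and the others from $\nu_0$, all independently. Suppose these priors are $q$-indistinguishable.*

*Consider a procedure that takes at most $10^{-4}IKq$ readings in expectation and names at most one option per group. It names the planted option in at least half of the groups with probability at most $0.26$.*

*Proof.* Let $t=Kq/100$. The expected fraction of groups that receive more than $t$ readings is at most $0.01$.

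Fix a group. Halt the procedure, with no output, when it asks for more than $t$ readings there. Let $F_k$ be the event that this procedure names option $k$ or reads it more than $q$ times. Let $\mathbb P_k$ be the law with $k$ planted, and $\mathbb P_0$ the law with nothing planted in this group.

We have $\sum_k\mathbb P_0(F_k)\le1+t/q$. The event $F_k$ can be decided from at most $q$ readings of option $k$, by simulating all the other options. So $\mathbb P_k(F_k)\le\mathbb P_0(F_k)+0.1$, and the average of $\mathbb P_k(F_k)$ over $k$ is at most $0.12$.

The expected fraction of correct groups is thus at most $0.13$. Markov's inequality finishes the proof. ∎

**Lemma E.2.** *Let $\theta\in(0,1)$ and $r_0=\lfloor\theta^2/(2\eta^2)\rfloor$. Mark each coordinate independently with probability $\theta$, independently of $\sigma$. Readings can be simulated exactly while inspecting $\sigma_j$ only if $j$ is marked or is read more than $r_0$ times.*

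*Proof.* Let $Q_\pm$ be the law of $r_0$ readings when $\sigma_j=\pm1$. Then
$$\mathrm{KL}(Q_+\Vert Q_-)=r_0\eta\ln\frac{1+\eta}{1-\eta}\le4r_0\eta^2,$$
so $\mathrm{TV}(Q_+,Q_-)\le\theta$. We can therefore write $Q_\pm=(1-\theta)Q_0+\theta Q'_\pm$ for some probability laws $Q_0,Q'_\pm$.

Draw the first $r_0$ readings from $Q_0$ if $j$ is unmarked, and from $Q'_{\sigma_j}$ if it is marked. Draw any later readings using $\sigma_j$. ∎

Take three disjoint sets of $n$ variables each. A *triple* consists of one variable from each set. For a sign assignment $\omega$, let $\chi_j(\omega)$ be the product of the signs in triple $j$.

**Lemma E.3.** *Let $n\ge1$ and $\eta\le c$. There are $D=200n$ triples, with each variable in at most $\Delta=5000$ of them, and priors $\nu_0,\nu_1$ on $\{\pm1\}^D$ such that:*

1. *under $\nu_1$, $\sigma=\chi(\omega)$ for some $\omega$;*
2. *under $\nu_0$, $\langle\sigma,\chi(\omega)\rangle\le D/4$ for every $\omega$;*
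3. *the priors are $q$-indistinguishable with $q=\Omega(n/\eta^2)$.*

*Proof.* Draw $2D$ independent uniform triples. Call a set of triples *even* if every variable occurs in it an even number of times. An even set of size $t$ admits, in each of the three positions, a pairing of its members with equal variables. So a fixed set of size $t$ is even with probability at most $(t^{t/2}n^{-t/2})^3$.

Let $\alpha=(1600e)^{-2}$. The expected number of nonempty even sets of size at most $\alpha n$ is at most
$$\sum_{2\le t\le\alpha n}\Big(\frac{400en}t\Big)^t\Big(\frac tn\Big)^{3t/2}\le\sum_{t\ge2}4^{-t}=\frac1{12}.$$

A triple shares a variable with at most $1200$ others in expectation. Call it *crowded* if it does so with more than $4800$, which has probability at most $1/4$. With probability at least $1/2$, at most $D$ triples are crowded. We can therefore keep $D$ uncrowded triples that contain no nonempty even set of size at most $\alpha n$.

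Let $\nu_1$ be the law of $\chi(\omega)$ for uniform $\omega$. Every nonempty product of at most $\alpha n$ coordinates has mean zero. Hence any set of at most $\alpha n$ coordinates is uniformly distributed.

Let $\nu_0$ be the uniform law conditioned on property 2. By Hoeffding's inequality, the conditioning removes mass at most $2^{3n}e^{-D/32}<1/20$.

Apply Lemma E.2 with $\theta=\alpha/8000$, and put $q=r_0\alpha n/2$. For $\eta\le c$ we have $r_0\ge1$, so $q=\Omega(n/\eta^2)$. At most $\alpha n/2$ coordinates are read more than $r_0$ times. By Markov's inequality, at most $\alpha n/2$ are marked, except with probability $1/20$.

Outside that event, the simulator inspects at most $\alpha n$ coordinates. Its view then has the same law under $\nu_1$ as under the uniform law. The total variation between the outputs under $\nu_1$ and $\nu_0$ is thus at most $1/20+1/20$. ∎

**Lemma E.4.** *Let $n\ge C$, $\eta\le c$ and $\Lambda=2\lceil\log_2(80n)\rceil$. Let $\sigma$ consist of $n$ blocks of $\Lambda$ signs, with block means $\bar\sigma_j$, and put $a(\sigma)=\frac1n\sum_j|\bar\sigma_j|$. There are priors $\nu_0,\nu_1$ such that:*

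1. *every value of $a$ under $\nu_1$ exceeds every value under $\nu_0$ by at least $\Lambda^{-3/2}/2$;*
2. *for readings of uniform coordinates, the priors are $q$-indistinguishable with $q=\Omega(n\Lambda/\eta^2)$.*

*Proof.* Let $z_1,\dots,z_\Lambda$ be independent uniform signs. For an even integer $u$,
$$\mathbb E\big[z_1z_2\,|u+z_1+z_2|\big]=\tfrac14\big(|u+2|+|u-2|-2|u|\big)=\mathbf 1\{u=0\}.$$
The product $z_3\cdots z_\Lambda$ is constant on the event $z_3+\dots+z_\Lambda=0$. So the conditional means of $|\bar z|$ given $\prod_bz_b=+1$ and given $\prod_bz_b=-1$ differ in absolute value by
$$2\,\Big|\mathbb E\Big[|\bar z|\prod_bz_b\Big]\Big|=\frac2\Lambda\,\mathbb P(z_3+\dots+z_\Lambda=0)\ge\frac2{\Lambda\sqrt{2\Lambda}}\ge\Lambda^{-3/2}.$$

Let $\mu_1$ have i.i.d. blocks from the conditional law with the larger mean, and let $\mu_0$ use the other. Obtain $\nu_0$ and $\nu_1$ by conditioning each on $|a-\mathbb Ea|\le\Lambda^{-3/2}/4$. This gives property 1. For $n\ge C$, each conditioning removes mass at most $2e^{-n/(8\Lambda^3)}\le1/40$.

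Apply Lemma E.2 with $\theta=1/12$ and put $q=nr_0\Lambda/12$. Draw the positions of the readings in advance. By (B5), except with probability $2n2^{-\Lambda/2}\le1/40$, every block has fewer than $\Lambda/2$ marks and fewer than $r_0\Lambda/2$ readings.

In that case no block is inspected in full. Any proper subset of a block is uniform under both $\mu_0$ and $\mu_1$. The total variation between the outputs under $\nu_0$ and $\nu_1$ is therefore at most $3/40$. ∎

### E.2 The environments

All constructions have an absorbing *goal* and an absorbing *sink*. Only the goal pays reward, equal to $1$ per step unless stated otherwise. Reaching it at time $t$ earns
$$\phi(t)=\frac1{H_\gamma}\sum_{t\le h<H}\gamma^h\ge1-\frac t{H_\gamma}.$$

Trajectories start at the root of a complete binary tree, whose number of leaves is the power of two in $(S/8,S/4]$. Action 1 moves left and every other action moves right. The tree uses fewer than $S/2$ states.

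An *option* is a leaf together with an action, so there are $K>SA/8$ options. The state after the option is reached at a fixed time $t_0\le\log_2S$. Unspecified transitions lead to the sink. In particular, an agent that is given no role moves to the sink after every option.

In the first two constructions, option $k$ has a hidden vector $\sigma^k$ from Lemma E.3, and one option is planted. A *test* is a pair $(j,u)$ with $j\in[D]$ and $u\in\{\pm1\}^3$. When an environment *picks* $(j,u)$ after option $k$, it enters the test with probability
$$\tfrac12\big(1+\eta\sigma^k_ju_1u_2u_3\big)\tag{3}$$
and otherwise moves to the sink. This is the probability that a reading of $\sigma_j^k$ equals $u_1u_2u_3$. Nothing else depends on the hidden vectors, so each trajectory can be simulated from at most one reading.

**Construction I: many agents.** Let $\kappa=24\Delta$ and assume $N\ge\kappa$. Take $n=S_0w$, where $S_0$ and $w$ are positive integers with
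$$S_0\le S/8,\qquad w\le\min\{N/\kappa,\ A/2,\ H_\gamma/24\}.\tag{4}$$
Give each of the three sets of variables its own $S_0$ states, and place $w$ variables at each state. Each variable $v$ owns two actions $a_v^+,a_v^-$ at its state, and no action there is shared.

The test $(j,u)$ visits the states of the three variables of triple $j$ in order. At the state of its $p$-th variable $v$:

- action $a_v^{u_p}$ advances to the next state, or to the goal if $p=3$;
- action $a_v^{-u_p}$ leads to the sink;
- every other action stays in place.

Each state is used by at most $8\Delta w$ tests. A greedy coloring with $\kappa w$ colors therefore makes tests of the same color use disjoint states. So each color defines a valid kernel, and it contains at most $S_0$ tests.

Assign each color to $\lfloor N/(\kappa w)\rfloor$ agents, which is a fraction $\lambda\ge1/(2\kappa w)$ of all agents. After an option, the environment of such an agent picks each test of its color with probability $1/S_0$.

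**Construction II: two kinds of agent.** Let $N\ge2$ and $1\le n\le S/10^4$. Create a state $z_v$ for each variable and three states $z_{j,u,1},z_{j,u,2},z_{j,u,3}$ for each test. These are $4803n$ states, so they fit alongside the tree, the goal and the sink. There are $\lfloor N/2\rfloor$ agents of each of two kinds, a fraction $\lambda\ge1/3$ each.

- The first kind picks a uniform test. It must play action 1 at each of the test's three states to reach the goal, where its reward is $1/75$.
- The second kind moves to $z_v$ for a uniform variable $v$. Action 1 there sets $\omega_v=+1$, and any other action sets $\omega_v=-1$. It then follows the *chain* of all states $z_{j,u,p}$ such that $v$ is the $p$-th variable of triple $j$ and $u_p\ne\omega_v$. It must avoid action 1 along the whole chain to reach the goal.

Each $z_{j,u,p}$ lies on exactly one chain, so the second kernel is well defined. A chain has at most $4\Delta$ states.

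**Lemma E.5.** *In either construction there is a class of at most $K2^{3n}$ stationary policies, independent of the hidden vectors, that contains an optimal stationary policy. In Construction II these policies are deterministic. A stationary policy that chooses the planted option with probability at most $1/2$ is at least $\eta/19200$ below the optimum.*

*Proof for Construction I.* Fix a stationary policy. Let $y_v$ be the probability that it gives to $\{a_v^+,a_v^-\}$ at the state of $v$. Draw independent signs $\omega_v$ from the conditional laws on these pairs, choosing arbitrarily if $y_v=0$.

In a test, the time spent at $v$ is a geometric variable $\tau_v$ with parameter $y_v$, independent of the sign played. Put
$$g_j=\mathbb E\,\phi\Big(t_0+\sum_{v\in\text{triple }j}\tau_v\Big)\in[0,1],\qquad\bar g=\frac1D\sum_jg_j,$$
with $\phi(\infty)=0$. These numbers depend only on $y$. The value of the test $(j,u)$ is $g_j$ times the probability that $\omega$ equals $u$ on triple $j$. Summing against (3), the average return conditional on option $k$ is
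$$\frac{c_0}D\sum_jg_j\big(1+\eta\sigma_j^k\,\mathbb E\chi_j(\omega)\big),\qquad c_0=\frac{\lambda D}{2S_0}\ge\frac1{2400}.\tag{5}$$

Let $g^*$ be the maximum of $\bar g$ over stationary policies. Taking $y_v=1/w$ shows that $g^*\ge1-(t_0+3w)/H_\gamma\ge3/4$.

Fix a maximizer. For each option $k$ and assignment $\omega$, modify it to choose $k$ and to move all the mass of each pair onto $a_v^{\omega_v}$. These policies form the required class. With $k$ planted and $\chi(\omega)=\sigma^k$, (5) attains its upper bound $c_0g^*(1+\eta)$.

For any other option, property 2 of Lemma E.3 gives
$$\frac1D\sum_jg_j\sigma_j^k\,\mathbb E\chi_j(\omega)\le\frac14+(1-\bar g).$$
So (5) is at most
$$c_0\big[\bar g+\eta(\tfrac54-\bar g)\big]\le c_0\big[g^*+\eta(\tfrac54-g^*)\big]\le c_0g^*(1+\eta)-\frac{c_0\eta}4.$$
Each unplanted option thus loses at least $\eta/9600$, which proves the claim.

*Proof for Construction II.* Only the goal and the sink can be visited twice. A stationary policy is therefore equivalent to a mixture of deterministic ones with the same law on options. Fix a deterministic policy, with option $k$ and signs $\omega$. Since $H_\gamma\ge C\ln S$, every arrival at the goal has $\phi\ge1/2$.

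Suppose the policy plays action 1 somewhere on the chain selected by $\omega_v$. Switch that whole chain to action 2. An agent of the second kind gains at least $1/(6n)$. An agent of the first kind loses at most $4\Delta/(75\cdot8D)=1/(6n)$. So we may repair all selected chains without lowering $J$.

After the repair, a test $(j,u)$ can succeed only if $u$ agrees with $\omega$ on triple $j$. Hence
$$J\le J_0+\frac{c_0}D\sum_j\big(1+\eta\sigma_j^k\chi_j(\omega)\big),\qquad c_0=\frac{\lambda\,\phi(t_0+3)}{16\cdot75}\ge\frac1{7200}.$$
Here $J_0$ is the contribution of the second kind. It depends on neither $k$ nor $\omega$, because the two chains of each variable have equal length.

Equality holds for the policy that plays action 2 on the selected chains and action 1 at all other test states. These policies, over all $k$ and $\omega$, form the required class. By Lemma E.3, each unplanted option loses at least $3c_0\eta/4\ge\eta/9600$. ∎

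### E.3 Proof of Theorem 6.3

**Parts (a)–(c).** Set $\eta=20000\epsilon$. Given a protocol, name the option that its output policy chooses with probability above $1/2$, if there is one. By Lemma E.5, an $\epsilon$-optimal output names the planted option. This holds for the class of that lemma and for every class of stationary policies containing it.

The protocol succeeds with probability at least $2/3$. Lemmas E.1 and E.3, with $I=1$, then show that on some instance it uses
$$\Omega(Kn/\eta^2)=\Omega(SAn/\epsilon^2)$$
trajectories in expectation. It remains to choose $n$.

For (a), use Construction II with $n=\lfloor S/10^4\rfloor$. This also gives (b) when $N<\kappa$. When $N\ge\kappa$, use Construction I with the largest $S_0$ and $w$ allowed by (4), so that $n=\Omega(S\bar w)$.

For (c), keep these choices if $n\le d/6$. Otherwise reduce $n$ to within a factor of two below $\lfloor d/6\rfloor$. In Construction I, do this by lowering $w$ first and then, once $w=1$, lowering $S_0$. The class of Lemma E.5 then has $\log_2|\Pi|\le\log_2K+3n\le d$.

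**Part (d).** Form $I=\lfloor N/2\rfloor$ pairs of agents, and give the two agents of each pair the signs $e=\pm1$. Put $\lceil\log_2N\rceil$ layers of two states each before the tree. Both agents of a pair walk through these layers deterministically, spelling out the index of the pair, and then arrive at the root. A history-dependent policy can therefore be chosen separately for each pair.

Create $n=\lfloor S/4\rfloor$ further states $z_1,\dots,z_n$. In each pair, every option has its own hidden vector $\sigma$ from Lemma E.4, and one option is planted. After that option is chosen, and likewise after any other, the agent of sign $e$ moves to $z_j$ with probability
$$\frac{1+e\eta\bar\sigma_j}{2n},$$
where $\sigma$ is the vector of the chosen option. Otherwise it moves to the sink. This step can be simulated by reading a uniform coordinate and moving to the state of its block if the reading equals $e$.

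At $z_j$, the agent with $e=+1$ reaches the goal by action 1, and the agent with $e=-1$ reaches it by any other action. The condition on $N$ ensures that all the states fit, and that the goal is reached at a fixed time $t_1$ with $\phi(t_1)\ge1/2$.

Given the option, the two agents of a pair have identical histories on arrival at $z_j$. The best action there favors the sign of $\bar\sigma_j$. The best average return of the pair under this option is therefore
$$\frac{\phi(t_1)}4\big(1+\eta\,a(\sigma)\big).$$
By Lemma E.4, an unplanted option loses at least $\eta\Lambda^{-3/2}/16$ for that pair.

Suppose a policy chooses the planted option with probability at most $1/2$ in more than half of the pairs. Each pair has weight $2/N$ in $J$, so the policy loses at least
$$\frac2N\cdot\frac I2\cdot\frac12\cdot\frac{\eta\Lambda^{-3/2}}{16}\ge\frac{\eta\Lambda^{-3/2}}{96}.$$

Set $\eta=100\Lambda^{3/2}\epsilon$, which is small enough for Lemma E.4 by the condition on $\epsilon$. An $\epsilon$-optimal policy then names the planted option in at least half of the pairs. Lemmas E.1 and E.4 give the lower bound
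$$\Omega\Big(\frac{IKn\Lambda}{\eta^2}\Big)=\Omega\Big(\frac{NS^2A}{\epsilon^2\ln^2S}\Big).\qquad∎$$
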